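# Certificates of Strictly Positive Polynomials in Archimedean Quadratic Modules by Repeated Squaring

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a finitely generated quadratic module contains a polynomial whose non-negative set is bounded. Then every polynomial that is strictly positive on the non-negative set of the generators belongs to the module, and a certificate can be computed. We give a short proof of this theorem. Its main step is repeated squaring: a high power of a polynomial of modulus less than one on the cube has small Chebyshev coefficients, and a certificate can be read off from them.

Given an Archimedean polynomial, the proof is elementary and yields a closed formula for the certificate. It needs no Pólya theorem, approximation kernel, functional analysis or semidefinite programming. An Archimedean polynomial is obtained from the weaker hypothesis by a classical argument, which is included.

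The extended Averkov theorem of Shang, Castellanos Joo, Mou and Kapur follows. Their extension of Lasserre's theorem is shown to be false as stated, and a replacement is given.

## 1. Introduction

Let $G=\{g_1,\dots,g_s\}$ be a set of real polynomials in $X=(x_1,\dots,x_n)$, and let $\mathrm S(G)\subseteq\mathbb R^n$ be the set on which all of them are non-negative. The *quadratic module* $\mathrm{QM}(G)$ consists of the polynomials $f=\sigma_0+\sum_i\sigma_ig_i$ in which every $\sigma_i$ is a sum of squares. Such an expression is a *certificate* of $f$. The module is *Archimedean* if it contains an *Archimedean polynomial* $N-\|X\|^2$, where $N\in\mathbb N$ and $\|X\|^2=\sum_i x_i^2$.

Putinar (1993) proved that an Archimedean module contains every $f$ that is strictly positive on $\mathrm S(G)$. He also proved a criterion: the module is Archimedean as soon as it contains some $g$ with $\mathrm S(g)$ bounded. The main result of Shang et al. (2025) is an algorithmic form of these two theorems, stated below as Theorem 2.1. Their argument uses a Łojasiewicz inequality at infinity to pass to a globally positive polynomial, and then appeals to the approximation theorem of Lasserre (2007).

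**Contributions.** We prove Theorem 2.1 by means of the identity
$$1-a=\tfrac12(1-a)^2+\tfrac12(1-a^2).\tag{1}$$
By iteration, it reduces the problem of certifying $1-a$ to that of certifying $1-a^{2^m}$. If $|a|<1$ on the cube $[-1,1]^n$, then $a^{2^m}$ is exponentially small there in terms of its degree. A crude estimate that loses a polynomial factor in the degree is therefore enough to certify $1-a^{2^m}$. This is the new step, and it is carried out in Section 3. Section 4 proves Putinar's criterion, and Section 5 gives the algorithm. Apart from Zorn's lemma, the only non-elementary result quoted is Tarski's transfer principle, and both are needed only for the criterion.

Section 6 returns to the two intermediate theorems of Shang et al. The first is a corollary of Theorem 2.1 and also has a short direct proof. The second has a counterexample, so their argument has a gap, which the present proof avoids.

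**Related work.** The standard non-constructive proofs of Putinar's theorem use either convex separation and the spectral theorem (Putinar, 1993) or maximal semiorderings (Jacobi, 2001; Marshall, 2008, Theorem 5.4.4). The simplest constructive proof of the full statement that we know is that of Averkov (2013), which builds on Berr and Wörmann (2001) and Schweighofer (2002, 2005). After reducing to positivity on a polytope, it introduces new variables and a penalty term, homogenizes, and applies Pólya's theorem and Farkas' lemma. Here all these steps are replaced by (1).

The closest work in technique is that of Gribling, de Klerk and Vera (2025, 2026), from which Lemma 2.3 is taken. They apply it to the error of a sum-of-squares approximation produced by a specially constructed kernel. To normalize their kernel, they also estimate the Chebyshev norm of a high power (2026, Lemma 5). We apply the lemma directly to a power of $a$, so that nothing has to be approximated. Optimal degree bounds have been announced by Taveira Blomenhofer et al. (2026) and obtained, by a much longer argument, by Zhao and Gan (2026). We do not aim at such bounds.

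The other ingredients are known, and are proved here for completeness. Lemma 2.2 is essentially due to Schweighofer (2005, Lemma 8). Section 4 follows Krivine (1964), Stengle (1974) and Berr and Wörmann (2001), as Averkov's proof does. Identity (1) is standard, and taking powers to remove a subexponential loss is familiar from Gelfand's spectral radius formula.

## 2. Preliminaries

### 2.1. Quadratic modules

Coefficients lie in a subfield $\mathbb K$ of $\mathbb R$. A *sum of squares* means a finite sum $\sum_j\lambda_jp_j^2$ with $p_j\in\mathbb K[X]$ and $0\le\lambda_j\in\mathbb K$. For $\mathbb K=\mathbb R$ or $\mathbb Q$ this is the usual notion. We call $\mathbb K$ *computable* if its elements can be enumerated and its arithmetic operations and signs can be computed.

**Theorem 2.1.** *Let $G\subseteq\mathbb K[X]$ be finite, and suppose that $\mathrm{QM}(G)$ contains a polynomial $g$ with $\mathrm S(g)$ bounded. Then $\mathrm{QM}(G)$ is Archimedean, and it contains every $f\in\mathbb K[X]$ with $f>0$ on $\mathrm S(G)$. If $\mathbb K$ is computable, then a certificate of $f$ with respect to the original generators $G$ can be computed.*

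The hypothesis holds for every Archimedean module, and in particular after an Archimedean polynomial has been adjoined to $G$. The set $\mathrm S(G)$ may be empty.

Throughout, we write
$$I=[-1,1]^n,\qquad b=1-\|X\|^2 .$$
By *rescaling* we mean the substitution $X\mapsto RX$ for a positive integer $R$. Both this substitution and its inverse carry certificates to certificates and preserve the Archimedean property. If $N-\|X\|^2\in\mathrm{QM}(G)$ and $R^2\ge N$, then $b\in\mathrm{QM}(G)$ after rescaling.

### 2.2. Reduction to the cube

**Lemma 2.2.** *Suppose that $g_i\le1$ on $I$ for all $i$ and that $f>0$ on $\mathrm S(G)$. Then*
$$F_k:=f-\sum_{i=1}^s(1-g_i)^{2k}g_i\tag{2}$$
*is strictly positive on $I$ for all large $k$.*

*Proof.* For a real number $t\le1$, the sequence $(1-t)^{2k}t$ is non-increasing in $k$. It tends to $0$ if $t\ge0$ and to $-\infty$ if $t<0$. Hence at each point of $I$ the sequence $F_k$ is non-decreasing, with limit $f>0$ on $\mathrm S(G)$ and $+\infty$ elsewhere. The compact sets $I\cap\{F_k\le0\}$ thus decrease and have empty intersection, so they are eventually empty. ∎

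### 2.3. The Chebyshev norm

The Chebyshev polynomials $T_k,U_{k-1}\in\mathbb Z[x]$ are defined for $k\ge0$ by $T_k(\cos\theta)=\cos k\theta$ and $U_{k-1}(\cos\theta)\sin\theta=\sin k\theta$. Thus $U_{-1}=0$ and
$$1-T_k^2=(1-x^2)\,U_{k-1}^2.\tag{3}$$
Since $\deg T_k=k$, the products $T_\alpha=\prod_iT_{\alpha_i}(x_i)$ with $\alpha\in\mathbb N^n$ form a basis of $\mathbb K[X]$. For $p=\sum_\alpha p_\alpha T_\alpha$ put
$$|p|_1=\sum_\alpha|p_\alpha|\in\mathbb K,\qquad |p|_\infty=\max_I|p| .$$

**Lemma 2.3.** *Let $p\in\mathbb K[X]$ have degree at most $d$. Then*

*(i) $|p|_\infty\le|p|_1\le(2d+2)^n\,|p|_\infty$;*

*(ii) $|p|_1-p\in\mathrm{QM}(b)$.*

*Proof.* (i) The first inequality holds because $|T_\alpha|\le1$ on $I$. By orthogonality of the cosines, $p_\alpha$ is $2^\nu$ times the mean of $p(\cos\theta_1,\dots,\cos\theta_n)\prod_i\cos\alpha_i\theta_i$ over $[0,\pi]^n$, where $\nu\le n$ is the number of non-zero $\alpha_i$. So $|p_\alpha|\le2^n|p|_\infty$, and at most $(d+1)^n$ coefficients are non-zero.

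(ii) Put $V_{\alpha,i}=U_{\alpha_i-1}(x_i)\prod_{j<i}T_{\alpha_j}(x_j)$. Telescoping and (3) give $1-T_\alpha^2=\sum_iV_{\alpha,i}^2(1-x_i^2)$. Let $e_\alpha=\pm1$ be the sign of a non-zero $p_\alpha$. Then $|p|_1-p=\sum_\alpha|p_\alpha|(1-e_\alpha T_\alpha)$, and (1) yields
$$|p|_1-p=\frac12\sum_\alpha|p_\alpha|\Big((1-e_\alpha T_\alpha)^2+\sum_{i=1}^nV_{\alpha,i}^2\,(1-x_i^2)\Big).\tag{4}$$
Finally, $1-x_i^2=b+\sum_{j\ne i}x_j^2$. ∎

## 3. Certificates by repeated squaring

**Theorem 3.1.** *Let $F\in\mathbb K[X]$ be strictly positive on $I$. Take $c\in\mathbb K$ with $c\ge|F|_\infty$, and put $a=1-F/c$. Then $|a^{2^m}|_1\le1$ for all large $m$, and $F\in\mathrm{QM}(b)$.*

*Proof.* We have $0\le a<1$ on $I$, so $\rho:=|a|_\infty<1$. With $d=\deg F$, Lemma 2.3(i) gives
$$|a^{2^m}|_1\le(2^{m+1}d+2)^n\rho^{2^m}\longrightarrow0 .$$
Once this norm is at most $1$, Lemma 2.3(ii) gives $1-a^{2^m}\in\mathrm{QM}(b)$. Applying (1) to $a^{2^{m-1}},\dots,a^2,a$ in turn, we get $1-a\in\mathrm{QM}(b)$. Hence $F=c(1-a)\in\mathrm{QM}(b)$. ∎

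**Corollary 3.2** (Putinar's Positivstellensatz). *If $\mathrm{QM}(G)$ is Archimedean and $f>0$ on $\mathrm S(G)$, then $f\in\mathrm{QM}(G)$.*

*Proof.* Rescale so that $b\in\mathrm{QM}(G)$, and divide each $g_i$ by $1+|g_i|_1$, so that $g_i\le 1$ on $I$. By Lemma 2.2 some $F_k$ is strictly positive on $I$. By Theorem 3.1 it lies in $\mathrm{QM}(b)\subseteq\mathrm{QM}(G)$. Now (2) shows that $f\in\mathrm{QM}(G)$. ∎

Written out with $F=F_k$ and $p=a^{2^m}$, the certificate is
$$f=\sum_{i=1}^s(1-g_i)^{2k}g_i+\sum_{j=0}^{m-1}\frac{c}{2^{j+1}}\big(1-a^{2^j}\big)^2+\frac{c}{2^m}\big(1-|p|_1\big)+\frac{c}{2^m}\big(|p|_1-p\big),\tag{5}$$
where the last term is expanded by (4).

**Example 3.3.** Let $w=x^2y^2(3-x^2-y^2)$. Then $M=1-w$ is Motzkin's polynomial, which is non-negative by the inequality of arithmetic and geometric means. Take $F=M+\frac16$ and $c=\frac76$, so that $a=\frac67w$. The coefficients of $T_{2i}(x)T_{2j}(y)$ in $w$ and in $w^2$ are, respectively,
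$$\frac1{16}\begin{pmatrix}6&5&-1\\5&4&-1\\-1&-1&0\end{pmatrix},\qquad
\frac1{1024}\begin{pmatrix}266&296&-1&-28&3\\296&322&-12&-34&4\\-1&-12&-16&-4&1\\-28&-34&-4&2&0\\3&4&1&0&0\end{pmatrix}.$$
Thus $|a|_1=\frac97>1$, while $|a^2|_1=\frac{63}{64}<1$. One squaring therefore certifies $F$ in $\mathrm{QM}(1-x^2-y^2)$.

## 4. A proof of Putinar's criterion

We use the following form of **Tarski's transfer principle** (Bochnak et al., 1998, Sections 1.3 and 5.2). *If a finite system of polynomial inequalities over $\mathbb K$ has a solution in an ordered field extending the ordered field $\mathbb K$, then it has a solution in $\mathbb R$.*

The next lemma is a special case of the Krivine–Stengle theorem, with its usual proof. A *preordering* is a subset of $\mathbb K[X]$ that contains the sums of squares and is closed under addition and multiplication.

**Lemma 4.1.** *If $b>0$ on $\mathrm S(g)$, then $1+u=bv$ for some $u,v\in\mathrm{QM}(g)$.*

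*Proof.* The module $Q=\mathrm{QM}(g)$ is a preordering, and so is $Q-bQ$. We must show that $-1\in Q-bQ$. If not, Zorn's lemma gives a preordering $P\supseteq Q-bQ$ that is maximal subject to $-1\notin P$. We claim that
$$h,h'\notin P\ \Longrightarrow\ -hh'\notin P.\tag{6}$$
Indeed, $P+hP$ and $P+h'P$ are larger preorderings, so $-1=r+th=r'+t'h'$ with $r,t,r',t'\in P$. Then $(1+r)(1+r')=tt'hh'$, that is, $-1=r+r'+rr'+tt'(-hh')$. This proves (6).

Taking $h'=-h$ in (6) shows that $P\cup-P=\mathbb K[X]$. Hence $\mathfrak p=P\cap-P$ is a proper ideal. It is prime: if $h,h'\notin\mathfrak p$, we may change signs so that $h,h'\notin P$, and then (6) applies. So $P$ orders the domain $\mathbb K[X]/\mathfrak p$, and with it the field of fractions, extending the order of $\mathbb K$. In this field the classes of $x_1,\dots,x_n$ satisfy $g\ge0$ and $b\le0$. By transfer, so does a point of $\mathbb R^n$, contrary to the hypothesis. ∎

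**Theorem 4.2** (Putinar's criterion). *If $\mathrm S(g)$ is bounded, then $\mathrm{QM}(g)$ is Archimedean, and so is every quadratic module containing $g$.*

*Proof.* Rescale so that $b>0$ on $\mathrm S(g)$, and put $q=1+u$ with $u,v$ as in Lemma 4.1. Then $q-1$, $q$ and $qb=b^2v$ lie in $\mathrm{QM}(g)$. In particular $q\cdot\mathrm{QM}(b)\subseteq\mathrm{QM}(g)$. Choose a positive integer $N\ge|q|_1$. By Lemma 2.3(ii) we have $N-q\in\mathrm{QM}(b)$, so every term on the right of
$$N-\|X\|^2=\frac1N(N-q)^2+\frac1N\,q(N-q)+qb+(q-1)\|X\|^2\tag{7}$$
lies in $\mathrm{QM}(g)$. ∎

**Example 4.3.** In the variables $x,y,z$, let $g=b-z^2M(x,y)$, so that $\mathrm S(g)$ lies in the unit ball. Identity (7) requires only that $q-1$ and $qb$ belong to $\mathrm{QM}(g)$. We may take $q=1+x^2$, because $qb=qg+z^2qM$ and, by a well-known identity,
$$qM=(1-x^2y^2)^2+x^2(1-y^2)^2+x^2y^2(1-x^2)^2 .$$
With $N=2$ and $N-q=b+y^2+z^2$, we obtain
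$$2-\|X\|^2=\tfrac12(1-x^2)^2+\tfrac12q(y^2+z^2)+x^2\|X\|^2+\tfrac32z^2qM+\tfrac32q\cdot g .$$

**Remark 4.4.** An input such as the transfer principle is to be expected, because any proof of Theorem 4.2 also solves Hilbert's 17th problem. Let $h\ne0$ be a non-negative form of degree at least $4$, and put $g=b-h$. Then $\mathrm S(g)$ is bounded, so $N-\|X\|^2=\sigma_0+\sigma_1g$, where necessarily $\sigma_1\ne0$. Comparing forms of highest degree gives $\sigma_0^{\rm top}=\sigma_1^{\rm top}h$. The top form of a sum of squares is a sum of squares, so $h$ is a sum of squares of rational functions.

## 5. Algorithm for computing certificates

**Algorithm 1.**

*Input:* $G$, a polynomial $f$ with $f>0$ on $\mathrm S(G)$, and a certificate of an Archimedean polynomial in $\mathrm{QM}(G)$.

*Output:* a certificate of $f$ in $\mathrm{QM}(G)$.

1. Rescale to obtain a certificate of $b$, and divide each $g_i$ by $1+|g_i|_1$.
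2. For $m=1,2,\dots$ and $k=0,\dots,m$, compute $F_k$ by (2), and set $c=1+|F_k|_1$, $a=1-F_k/c$ and $p=a^{2^m}$. Stop as soon as $|p|_1\le1$.
3. Substitute the certificate of $b$ into (4), and (4) into (5). Undo Step 1 and return the result.

The algorithm uses only arithmetic and comparisons in $\mathbb K$. It solves no optimization problem.

*Proof of Theorem 2.1.* The module is Archimedean by Theorem 4.2, and it contains $f$ by Corollary 3.2.

Now let $\mathbb K$ be computable. Identity (5) holds for all $k$ and $m$, and it gives a certificate whenever $|p|_1\le1$. So the output of Algorithm 1 is correct. For any $k$ supplied by Lemma 2.2, the test in Step 2 succeeds for all large $m$ by Theorem 3.1. So the algorithm terminates.

It remains to provide its last input. There is nothing to do if an Archimedean polynomial is among the generators. If $g$ is a generator or comes with a certificate, enumerate the scaling factors $R$ and the certificates of pairs $u,v\in\mathrm{QM}(g)$ until $1+u=bv$ holds. This happens by Lemma 4.1, and (7) and (4) then give the required certificate. If $g$ is only known to exist, enumerate certificates in $\mathrm{QM}(G)$ until an Archimedean polynomial appears. This happens by Theorem 4.2. ∎

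The search in the last paragraph is performed once for $G$ and does not depend on $f$. We do not claim that it is efficient: by Remark 4.4, any method for this step computes solutions of Hilbert's 17th problem. The constructions of Schweighofer (2002) and Averkov (2013) rely on an identity of the same kind. For $n=1$ an Archimedean polynomial is found directly. There $g$ has even degree and a negative leading coefficient, so for large $N$ the polynomial $N-x^2-x^4g$ is non-negative, and hence a sum of squares in $\mathbb R[x]$.

## 6. The extended Averkov and Lasserre constructions

### 6.1. Positivity on arbitrary subsets

The following contains Theorems 3.5 and 3.8 of Shang et al. (2025).

**Corollary 6.1.** *Let $\mathrm S(g)$ be bounded and let $f>0$ on $\mathrm S(g)$. Then there is a sum of squares $\sigma$ such that $f-\sigma g$ is a positive constant plus a sum of squares. In particular, $f-\sigma g>0$ on every subset of $\mathbb R^n$.*

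*Proof.* By compactness, $f-\delta>0$ on $\mathrm S(g)$ for some rational $\delta>0$. Theorem 2.1 gives $f-\delta=\sigma_0+\sigma g$. ∎

**Remark 6.2.** Global positivity alone, which is what those two theorems assert, needs only Lemma 4.1 and the argument of Lemma 2.2. After rescaling, write $u=u_0+u_1g$ and $v=v_0+v_1g$ with sums of squares $u_i,v_i$. Outside the unit ball we have $g<0$ and $-g\,(u_1-bv_1)=1+u_0-bv_0\ge1$. Put
$$\tilde g=\lambda\,(1+\|X\|^2)(1+u_1+\|X\|^2v_1)\,g ,\qquad \lambda>0.$$
Then $\mathrm S(\tilde g)=\mathrm S(g)$, and $\tilde g\le-\lambda\|X\|^2$ outside the ball. For small rational $\lambda$ we have $\tilde g\le1$ everywhere. The sets $\{f-(1-\tilde g)^{2k}\tilde g\le0\}\subseteq\mathbb R^n$ then decrease and have empty intersection. They are compact once $4k+2>\deg f$, so one of them is empty.

### 6.2. The multiplier cannot be prescribed

Put $p_r=\sum_{k=0}^r\sum_{j=1}^nx_j^{2k}/k!$. Theorem 4.2 of Shang et al. (2025) asserts that if $\inf f>0$ and $\mathrm S(g)$ is bounded, then $f-\epsilon p_rg$ is a sum of squares for some $\epsilon>0$ and $r\in\mathbb N$. Their Algorithm 3 also allows a power of $\|X\|^2$ as a factor of the multiplier. Both versions fail.

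**Proposition 6.3.** *In $\mathbb R[x,y,z]$, let $f=M(x,y)+1$ and $g=1-x^2-y^2-z^2f$. Then $\min f=1$ and $\mathrm S(g)$ is bounded, but $f-\epsilon\|X\|^{2\ell}p_rg$ is not a sum of squares for any $\epsilon>0$ and $r,\ell\ge0$.*

*Proof.* We have $M\ge0$ and $M(1,1)=0$, and $g$ is the polynomial of Example 4.3. This gives the first two assertions. As a polynomial in $z$, the factor $\|X\|^{2\ell}p_r$ has a positive constant leading coefficient. So the leading coefficient in $z$ of $f-\epsilon\|X\|^{2\ell}p_rg$ is a positive multiple of $f$. The leading coefficient of a sum of squares is again a sum of squares.

It remains to recall Motzkin's argument that $f$ is not one. If $f=\sum_jh_j^2$, the Newton polygon of $f$ confines each $h_j$ to the span of $1,xy,x^2y,xy^2$. The coefficient of $x^2y^2$ in $\sum_jh_j^2$ is then non-negative, whereas in $f$ it is $-3$. ∎

The proof in Shang et al. applies Lasserre's theorem to a polynomial that already depends on $r$, and the order which that theorem returns need not be $r$. Their proof of Putinar's criterion and the multivariate case of their main algorithm both use this step. What they need from it is some sum of squares $\sigma$ for which $f-\sigma g$ is a sum of squares, and Corollary 6.1 provides one. For the pair in Proposition 6.3, Algorithm 1 applies with the Archimedean polynomial of Example 4.3.

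## 7. Future work

Algorithm 1 has not been implemented. Three questions seem worth studying: (1) how the size of the certificate (5) compares in practice with that of certificates found by semidefinite programming; (2) how close one can come to the optimal degree bounds by replacing the powers in Lemma 2.2 and Theorem 3.1 with better univariate polynomials; (3) for which classes of $g$ the polynomial $q$ in (7) can be written down without a search.
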